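# Learning Augmented Matching with a Timetable: Tolerating No-Shows and Wrong Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of predicted workers makes online min-cost matching much easier, provided that everyone on the list comes. With one no-show and one unlisted worker, the competitive ratio for $n$ workers is already $\Omega(\log n)$. We show that this obstacle disappears if the list also says roughly *when* each worker is due. Let $k$ be the largest number of workers that are off schedule at the same moment, which can be constant even if every predicted time is wrong. We give a randomized $O(\log^3 k)$-competitive algorithm for every metric and every oblivious arrival order, without knowledge of $k$. If the number $m\le k$ of no-shows and unlisted workers is known, and the unlisted workers come in random order, the ratio improves to $O(\log m\log k)$. This is optimal for fixed $m\ge2$. If the listed workers who come are punctual and all times are independent and uniform, we obtain the ratio $2\ln(m+1)+18$, which is optimal up to an additive constant.

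## Introduction

Learning augmented algorithms aim to benefit from a prediction without being ruined by its mistakes (Lykouris and Vassilvitskii 2018). Bjorck et al. (2021) brought this idea to the matching of taxis with riders, and of observers with survey sites. In their model some workers are predicted, the rest are not, and all arrive in random order. They prove a competitive ratio that is logarithmic in the number of unpredicted workers, however large the instance.

That guarantee assumes that every predicted worker arrives. Yet the traffic that brings one taxi in early keeps another out past the end of the planning window. For a plain list of workers the assumption cannot be dropped: Azar, Panigrahi, and Touitou (2022) show that two errors, one of them a no-show, can make the list useless.

The taxi predictor of Bjorck et al., however, produces more than a list. It estimates trip durations, so it gives a *timetable*, and their algorithm discards the times. We ask whether these times make no-shows tolerable. A timetable is never exactly right, so we do not count its wrong entries. We count the workers that are early, overdue or unlisted *at the same moment*, and call the maximum $k$. We write $m\le k$ for the number of no-shows plus the number of unlisted workers.

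The answer is yes. To our knowledge, the best previous guarantees that allow no-shows in general metrics are, in the worst case, those that ignore the prediction. These are $O(\log^2 n)$ in adversarial order (Bansal et al. 2014) and $O(\log n)$ in random order (Raghvendra 2016). Our bounds hold in every metric and do not depend on $n$:

- We give a randomized $O(\log^3 k)$-competitive algorithm against an oblivious adversary. It knows neither $k$ nor $m$ (Theorem 1).
- We improve this to $O(\log m\log k)$ when $m$ is known and the unlisted workers come in random order (Theorem 2).
- When the listed workers who come are punctual, we give deterministic algorithms with ratio $8(m+1)$ in any order and $2\ln(m+1)+18$ under uniformly random times (Theorem 3).
- We show that the last bound is optimal up to an additive constant, and that $\Omega(\log k)$ is unavoidable even for $m=2$ (Theorem 4).

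## Background

**Min-Cost Matching.** Jobs $S$ and workers $R$ lie in a metric space with distance $d$, and $n=|R|\le|S|$. The weight $w(M)$ of a matching is the total length of its edges. We write $\mathrm{OPT}$ for the least weight of a matching that covers $R$, $\triangle$ for symmetric difference, and $H_j$ for the $j$-th harmonic number. Inside $O(\cdot)$, $\log x$ means $\log(x+2)$.

**Online Matching.** The jobs are known at the start. Workers $r_1,\dots,r_n$ arrive at times $\theta_1<\dots<\theta_n$, and each must be given a free job immediately and permanently. An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$. The adversary is oblivious, meaning that the input does not depend on the algorithm's random choices.

**Matching with a Timetable.** We add a prediction of who will come and when.

**Definition 1** *A timetable is a finite list $L$ of workers, each with a location and a due time, given in advance. When a worker arrives, the algorithm sees the time, the location, and which listed worker it is, if any. Let $R(\theta)$ be the workers that have arrived by time $\theta$, and $L(\theta)$ those that are due by time $\theta$. The errors of the timetable are*

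$$m=|R\triangle L|,\qquad k=\max_\theta|R(\theta)\triangle L(\theta)|.$$

*The timetable is exact if every worker in $R\cap L$ arrives at its due time.*

We always have $m\le k$, with equality for an exact timetable. If one worker is due each minute, and those who come are at most $D$ minutes off for an integer $D$, then $k\le m+2D$. So $k$ can be constant while the predicted and true sequences are at edit distance $\Omega(n)$.

We abbreviate $R_t=R(\theta_t)$ and $L_t=L(\theta_t)$. Let $k_t=\max_{u\le t}|R_u\triangle L_u|$, and let $\mathrm{OPT}_t$ be the optimal cost of matching $R_t$. Both quantities are nondecreasing and known at time $\theta_t$.

## A Method for Matching with a Timetable

We reserve jobs for most of the workers who are due soon, and the other workers borrow jobs. A borrower chooses at random among the nearby jobs whose owners are due last. When these run out, the owners of all other nearby jobs are already due, so few of those jobs remain. The borrower therefore only ever has to guess among a small number of candidates.

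### Algorithm

We maintain a *provisional* matching $M_t$ of $R_t$. It may change freely, but we pay for every edge that enters it:

$$\phi=\sum_t w(M_t\setminus M_{t-1}).$$

Proposition 1 will turn it into a permanent matching of cost at most $2\phi$.

**Runs.** A run has an integer parameter $K$ and a *plan* $M_{\rm plan}$, which matches some listed workers to jobs. These workers are *owners*, and every other arriving worker is a *guest*. A job is *open* until its owner arrives, and *closed* afterwards. The due time of a job is that of its owner, or $\infty$ if it has none.

Each guest $v$ receives, on arrival, nested sets of points $C_0(v)\subseteq C_1(v)\subseteq\cdots$ that contain $v$ and eventually contain all jobs. We call $C_i(v)$ a *cell* of level $i$. Any two cells of the same level are equal or disjoint.

Each cell of each level has an independent random *ranking* of its jobs. Its $3K+1$ latest-due jobs (all of them, if it has fewer) come first, in uniformly random order. The remaining jobs follow, also in uniformly random order. Ties between due times are broken in a fixed way.

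**Algorithm 1: one run**

```
for each arriving worker r:
    if r is an owner:
        give r its planned job, which closes
        if a guest v held that job: Seat(v)
    else:
        level(r) <- 0;  Seat(r)

Seat(v):
    call a job eligible if it is open, lies in v's cell of level
        level(v), and is not held by a guest of level <= level(v)
    while no job is eligible: level(v) <- level(v) + 1
    give v the first eligible job in the ranking of that cell
    if a guest u held that job: Seat(u)
```

There are always at least as many open jobs as guests, and each evicted guest has a higher level than its evictor. So the procedure terminates.

**Phases.** While $\mathrm{OPT}_t=0$ we use a matching of weight zero. After that, let $Z$ be the least power of two with $Z\ge\mathrm{OPT}_t$, and let $K$ be the least of $2,4,16,256,\dots$ with $K\ge k_t$. A *phase* is a maximal stretch of arrivals with the same $(K,Z)$.

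To make the plan for a phase, sort $L$ by due time. Let $L^*$ be the longest prefix in which all but at most $K$ workers can be matched at total cost at most $Z$. The plan is such a matching.

**Cells.** Put

$$I=\log_2K+3,\qquad \delta_i=2^iZ/K,\qquad \Lambda=\ln\big(8K(I+1)\big).$$

For each $0\le i\le I$, each guest draws a closed ball around itself, with an independent exponential radius of mean $\delta_i$. Order the level-$i$ balls by the arrival of their centers. Let $D_i(v)$ be the set of points whose first covering ball is the same as that of $v$. This set is determined when $v$ arrives, since $v$ lies in its own ball. Define

$$C_i(v)=D_i(v)\cap\dots\cap D_I(v),$$

and let all cells above level $I$ be the whole space.

A run *fails* as soon as a level-$i$ radius exceeds $\Lambda\delta_i$ or a guest rises above level $I$. At the start of a phase, and after each failure, we start a run with fresh randomness, replay all arrivals so far, and adopt its matching. Hence $\phi$ is at most the total length of the assignments made by all runs before they end or fail, including replays.

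### Formal Analysis

**Theorem 1** *In every metric, and against an oblivious adversary, the algorithm above is $O(\log^3k)$-competitive. It needs no knowledge of $k$ or $m$.*

We first relate $\phi$ to the true cost. This step is standard (see Bansal et al. 2014; Antoniadis et al. 2020), and we include it for completeness.

**Proposition 1** *Any online sequence of provisional matchings can be converted online into a permanent matching of cost at most $2\phi$.*

*Proof.* Let $W(A,B)$ be the least cost of a perfect matching between two multisets of points of equal size. Let $J_t$ be the jobs covered by $M_t$, and $F_t$ the jobs permanently used after arrival $t$.

The set $M_t\triangle M_{t-1}$ contains disjoint paths that pair $(J_{t-1}\setminus J_t)\cup\{r_t\}$ with $J_t\setminus J_{t-1}$. The triangle inequality therefore gives

$$W(F_{t-1}+r_t,J_t)\le W(F_{t-1},J_{t-1})+w(M_t\triangle M_{t-1}).$$

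Again by the triangle inequality, some matching that attains the left side pairs every job of $F_{t-1}\cap J_t$ with itself. The partner $s$ of $r_t$ in that matching is then outside $F_{t-1}$, and we give it to $r_t$ permanently. This yields

$$d(r_t,s)+W(F_t,J_t)\le W(F_{t-1},J_{t-1})+w(M_t\triangle M_{t-1}).$$

Sum over $t$, and note that an edge must enter the provisional matching before it can leave. ■

Now fix a run on the arrivals $1,\dots,T$. We compare it with a single matching of its guests.

**Proposition 2** *There is a matching $N$ from the guests in $R_T$ to the jobs still open after arrival $T$, with $w(N)\le\mathrm{OPT}_T+w(M_{\rm plan})$.*

*Proof.* Take the symmetric difference of an optimal matching of $R_T$ and the plan restricted to owners in $R_T$. Each guest starts an alternating path, and these paths are disjoint. The optimal matching covers every worker in $R_T$, so each path ends at a job that the restricted plan does not cover. Such a job is open. Match each guest to the end of its path. ■

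For any matching $N$ of the guests to jobs still open after arrival $T$, let $X_i$ be the number of guests $v$ with $N(v)\notin C_i(v)$. Let $X_{-1}$ be the total number of guests. For a level-$i$ cell $C$, call $v$ a *resident* of $C$ if $C_i(v)=C$.

**Proposition 3** *At most $X_i$ guests rise above level $i$.*

*Proof.* Fix a level-$i$ cell $C$. A guest of level at most $i$ that holds a job holds it in $C$ exactly when it is a resident of $C$.

Consider the last time that a resident $v$ rises above level $i$. Every other guest holds a job at that moment, and every open job in $C$ is held at level at most $i$. So the number of residents above level $i$, counting $v$, equals the number of residents minus the number of open jobs in $C$.

This difference never decreases. After arrival $T$ it is at most the number of residents that $N$ matches outside $C$. Sum over the cells. ■

The next proposition is where the timetable removes the dependence on $n$.

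**Proposition 4** *Suppose that $k_T\le K$ and that there are at most $2K$ guests. Fix the input and the cells, and put $G=1+2H_{3K+1}$. The expected number of assignments made to guests at level $i$ is at most $G\,X_{i-1}$.*

*Proof.* Fix a level-$i$ cell $C$. Let $U$ be the set of its jobs that are open and not held at a level below $i$. A guest releases a job only when the job closes or a guest of lower level takes it. So $U$ only shrinks.

Condition on the rankings of all levels below $i$. Guests at those levels ignore the higher levels. The conditioning therefore fixes the order in which jobs leave $U$, and the number $b$ of residents that ever reach level $i$. The ranking of $C$ remains random.

By induction, the jobs of $C$ held at level $i$ always form an initial segment of $U$ in this ranking, of length at most $b$. Each level-$i$ assignment in $C$ is caused either by a resident reaching level $i$, or by a job leaving $U$ while it is held at level $i$. There are $b$ events of the first kind. To count the second kind, let $Q$ be the latest-due jobs that head the ranking, and consider the moment just before a job $s$ leaves $U$.

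*Case $s\in Q$.* The probability that $s$ is held at level $i$ is at most $b/|U\cap Q|$. The denominator drops by one with each such departure. These probabilities therefore sum to at most $bH_{3K+1}$.

*Case $s\notin Q$.* Here $|Q|=3K+1$. Say that $s$ leaves during arrival $t$. If $s$ is held at level $i$, then every open job of $Q$ is held by a guest. There are at most $2K$ guests, so

$$\text{at least }K+1\text{ jobs of }Q\text{ are closed.}\tag{1}$$

Condition (1) does not depend on the ranking, so we only need to count departures at which it holds.

Since $|R_t\setminus L_t|\le K$, one of the closed jobs in (1) is due by time $\theta_t$. By the choice of $Q$, every job of $C$ outside $Q$ is then due by $\theta_t$. If such a job is still open, its owner is $r_t$ or lies in $L_t\setminus R_t$. Hence $|U\setminus Q|\le K+1$. The probability that $s$ is held at level $i$ is at most $b/|U\setminus Q|$, and these probabilities sum to at most $bH_{K+1}$.

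So $C$ sees at most $Gb$ level-$i$ assignments in expectation. The values of $b$ sum to at most $X_{i-1}$, by Proposition 3 if $i\ge1$ and by definition if $i=0$. ■

*Proof of Theorem 1.* Fix a phase $(K,Z)$ whose last arrival is $T$. The phases depend only on the input.

The workers in $L_T\cap R_T$ can be matched at cost at most $Z$, and $|L_T\setminus R_T|\le K$. Hence $L_T\subseteq L^*$. Every guest therefore lies in $R_T\setminus L_T$ or is a member of $L^*$ that the plan omits. This gives at most $2K$ guests, so Proposition 4 applies. Take $N$ from Proposition 2. It has weight at most $2Z$ and does not depend on our random choices.

Fix a guest $v$ and a level $j\le I$, and condition on which level-$j$ ball is the first to contain $v$ or $N(v)$. The exponential distribution is memoryless, so this ball misses one of the two points with probability at most $d(v,N(v))/\delta_j$. Summing over guests and over $j\ge i$ gives

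$$\mathbb E[X_i]\le\sum_{j=i}^I\frac{2Z}{\delta_j}\le\frac{4Z}{\delta_i},\qquad \mathbb E[X_I]\le\frac{2Z}{\delta_I}=\frac14.$$

Until the run fails, an assignment at level $i$ has length at most $2\Lambda\delta_i$. The owners cost at most $Z$ in total. Applying Proposition 4 to the run continued past any failure, its expected cost before failure is at most

$$Z+2\Lambda G\Big(2K\delta_0+\sum_{i=1}^I\delta_i\,\frac{4Z}{\delta_{i-1}}\Big)=Z+2\Lambda G(2+8I)Z=O(Z\log^3K).$$

Some radius is too large with probability at most $2K(I+1)e^{-\Lambda}=1/4$. By Proposition 3, some guest rises above level $I$ with probability at most $1/4$. Runs are independent, so the $j$-th run of the phase is started with probability at most $2^{1-j}$. The phase thus costs $O(Z\log^3K)$ in expectation.

The quantity $Z(\log_2K)^3$ at least doubles from each phase to the next. In the last phase, $Z<2\,\mathrm{OPT}$ and $K\le\max(2,k^2)$. Hence $\mathbb E[\phi]=O(\log^3k)\,\mathrm{OPT}$, and Proposition 1 completes the proof. ■

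Two extensions follow directly. When $|R|=|S|$, we can switch to the provisional matching given by Bansal et al. (2014) once $(\log_2K)^3>(\log_2n)^2$. The ratio is then $O(\min\{\log^3k,\log^2n\})$.

We can also admit workers who are certain to come but have no due time, as in Bjorck et al. (2021). Reserve a min-cost matching for them at the start. By the argument of Proposition 2, the remaining instance has optimum at most $2\,\mathrm{OPT}$, so a ratio $c$ becomes $2c+1$.

### Improvement via Random Order

Bjorck et al. assume that the number of errors is known and that the order is random. We can save a logarithm under these assumptions, and only the unlisted workers need to be in random order. The adversary still chooses all locations, times and no-shows. The unlisted workers are then assigned to their arrival times by a uniformly random bijection, which does not affect $k$ or any $k_t$.

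**Theorem 2** *If $m$ is given and the unlisted workers come in random order, there is a randomized $O(\log m\log k)$-competitive algorithm for every metric.*

*Proof.* We use Algorithm 1 with a different plan and different cells.

Let the plan be a cheapest matching of $\max(|L|-m,0)$ listed workers. Its weight is at most $\mathrm{OPT}$, because $|R\cap L|\ge|L|-m$. Let $L'$ be the listed workers that it omits. Every guest is in $L'$ or is unlisted, so there are at most $2m$ guests. Apply Proposition 2 to all of $R$. This gives a matching $N$ of weight at most $2\,\mathrm{OPT}$ that does not depend on the order. Its jobs never close, so its restrictions serve for every prefix of the arrivals.

As before, we pay nothing while $\mathrm{OPT}_t=0$. At the first positive value, fix a power of two $\delta_0\le\mathrm{OPT}_t/|S|$ and put $\delta_i=2^i\delta_0$. Let $K$ be the least of $2,4,16,\dots$ with $K\ge\max(k_t,m)$, and start a new run whenever $K$ changes. These runs never fail.

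The cells follow Fakcharoenphol, Rao, and Talwar (2004). Draw $\beta$ uniformly from $[1,2]$. Order two groups of centers: first $L'$ in uniformly random order, then the unlisted workers in order of arrival. For each $\delta\in\{2^j:j\in\mathbb Z\}$, let $D_\delta(v)$ be the set of points whose first center within distance $\beta\delta$ is the same as that of $v$. This set is determined when $v$ arrives. The cell

$$C_i(v)=\bigcap_{\delta\ge\delta_i}D_\delta(v)$$

has diameter at most $4\delta_i$.

Fix a guest $v$. Put $\ell=d(v,N(v))$, and let $a_u=\min\{d(u,v),d(u,N(v))\}$ for each center $u$. Suppose that $N(v)\notin D_\delta(v)$. Then the first center $u$ with $a_u\le\beta\delta$ satisfies $\beta\delta\in[a_u,a_u+\ell)$. It also precedes every other center $u'$ of its group with $a_{u'}\le a_u$. If $a_u$ is the $q$-th smallest value in the group, the latter event has probability at most $1/q$, independently of $\beta$. Moreover,

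$$\sum_\delta\delta\,\Pr\big[\beta\delta\in[a_u,a_u+\ell)\big]=\ell .$$

Summing over the centers of both groups gives

$$\sum_\delta\delta\,\Pr[N(v)\notin D_\delta(v)]\le2H_m\ell .\tag{2}$$

The scales $\delta_i\le\delta$ sum to at most $2\delta$, whatever the value of $\delta_0$. So (2) implies

$$\mathbb E\Big[\sum_{i\ge0}\delta_iX_i\Big]\le4H_m\,w(N)\le8H_m\,\mathrm{OPT}.$$

By Proposition 4, applied for each fixed order and choice of cells, the expected cost of a run is at most

$$\mathrm{OPT}+G\,\mathbb E\Big[4\delta_0|S|+\sum_{i\ge1}4\delta_iX_{i-1}\Big]\le\big(1+G(4+64H_m)\big)\mathrm{OPT}.$$

Here $G=O(\log K)$, and $\log_2K$ at least doubles between runs. The last run has $K\le\max(2,k^2)$. Summing over the runs and applying Proposition 1 proves the theorem. ■

This setting contains the classical adversarial problem with $n$ jobs. At the loss of a constant factor, move each worker to its nearest job. Then list, for each of the $n$ arrival times, one worker at every job. There are no unlisted workers, and $m=k=n^2-n$. So a ratio of $o(\log^2k)$ in Theorem 2 would improve the $O(\log^2n)$ bound of Bansal et al. (2014).

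### Improvement via Exact Times

With an exact timetable, a no-show is recognized as soon as its due time passes. Call the arrival of an unlisted worker, or the due time of a no-show, a *surprise*. There are $m$ surprises.

In the *random-time model*, the adversary chooses $S$, $R$ and $L$. Every worker in $R\cup L$ then draws an independent uniform time in $[0,1]$. This is its due time if it is listed, and its arrival time if it comes.

**Theorem 3** *For exact timetables in any metric, there are deterministic algorithms that do not know $m$ and have competitive ratio (a) $8(m+1)$ in any arrival order, and (b) $2\ln(m+1)+18$ in the random-time model.*

Both algorithms keep a *forecast*, which is a matching of past workers and some future ones. The provisional matching is the forecast restricted to the workers who have arrived.

**Algorithm 2.** Start with an empty forecast. Whenever it does not cover the arriving worker $r_t$, replace it by a new one of weight at most $2\,\mathrm{OPT}_t$. The new forecast covers $R_t$ and the longest possible prefix, by due time, of the listed workers due after $\theta_t$.

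**Proposition 5** *If Algorithm 2 is started at a time after which $m'$ surprises remain, it adds at most $4(m'+1)\mathrm{OPT}$ to $\phi$.*

*Proof.* A forecast made at arrival $t$ adds at most $2\,\mathrm{OPT}_t$ to $\phi$. Suppose that the next one is made at arrival $t'$, with no surprise in $(\theta_t,\theta_{t'}]$. Then $R_{t'}\setminus R_t$ is a prefix of the workers due after $\theta_t$. It contains the uncovered worker $r_{t'}$, so it is longer than the prefix that was chosen. Hence $\mathrm{OPT}_{t'}>2\,\mathrm{OPT}_t$.

The surprises thus split the forecasts into at most $m'+1$ groups, and within each group the budgets $2\,\mathrm{OPT}_t$ at least double. The budgets of a group sum to at most $4\,\mathrm{OPT}$. ■

For part (b) we begin with the rule of Raghvendra (2016), in the form used by Bjorck et al. This rule ignores the timetable. It extends the provisional matching $M$ to each new worker along an augmenting path $P$ that minimizes $w(P\setminus M)$. The next proof is their argument in continuous time.

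**Proposition 6** *In the random-time model, this rule adds at most $\mathrm{OPT}\cdot\ln\frac1{1-\theta}$ to $\mathbb E[\phi]$ by any fixed time $\theta<1$.*

*Proof.* For $r\in R$, let $c_r(u)$ be what the rule would pay for $r$ if it arrived at time $u$. This depends only on the times of the other workers.

At time $u$, take the symmetric difference of $M$ and an optimal matching of $R$. It contains disjoint augmenting paths, one from each worker still to come. Their new edges belong to the optimal matching. So the values $c_r(u)$ of these workers sum to at most $\mathrm{OPT}$.

Worker $r$ is still to come with probability $1-u$, independently of $c_r(u)$. Hence $\sum_r\mathbb E[c_r(u)]\le\mathrm{OPT}/(1-u)$. Integrate over $u\in[0,\theta]$. ■

*Proof of Theorem 3.* Part (a) follows from Propositions 1 and 5.

For part (b), let $Y$ be the number of surprises in $[0,1/2]$. Use the augmenting rule until time $1-\frac1{2(Y+1)}$, and Algorithm 2 afterwards. Since $Y\le m$, Proposition 6 bounds the expected payment of the first stage by $\mathrm{OPT}\cdot\ln(2m+2)$.

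Given $Y$, each of the other $m-Y$ surprises falls after the switch with probability $1/(Y+1)$. The number $m'$ of such surprises therefore satisfies

$$\mathbb E[m']=2^{-m}\sum_{y=0}^m\binom my\frac{m-y}{y+1}=2^{-m}\sum_{y=0}^{m-1}\binom m{y+1}<1 .$$

By Proposition 5, $\mathbb E[\phi]\le(\ln(2m+2)+8)\,\mathrm{OPT}$. Proposition 1 now gives the claim. ■

## Lower Bounds

We use the usual star instance (Meyerson, Nanavati, and Poplawski 2006; Raghvendra 2016). The list in part (b) is that of Azar, Panigrahi, and Touitou (2022).

**Theorem 4** *For every integer $q\ge2$, every randomized algorithm has competitive ratio greater than $2\ln q-2$ in each of these settings, even if it knows $m$ and $k$: (a) the random-time model with $m=k=q$; (b) the setting of Theorem 2 with $m=2$ and $k=q$.*

*Proof.* Take a star with $q$ unit edges and one job at each leaf. One worker is at the center, and one is at every leaf except a uniformly random one. Then $\mathrm{OPT}=1$. The workers arrive at independent uniform times in $[0,1]$.

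For (a), the list is empty. For (b), it has one worker at each of the $q$ leaves, all due at time $2$. In both cases the timetable reveals nothing about the empty leaf.

The center worker pays $1$. When $j\ge1$ workers remain, the center worker has already arrived with probability $(q-j)/q$. In that event, $j+1$ leaves are unvisited but only $j$ jobs are free. The next worker is uniform over the unvisited leaves, so it pays $2$ with probability at least $1/(j+1)$. The expected cost is therefore at least

$$1+\sum_{j=1}^{q-1}\frac{q-j}q\cdot\frac2{j+1}=2\Big(1+\frac1q\Big)H_q-3>2\ln q-2 .$$

By averaging, the bound holds for some fixed empty leaf, and in (b) also for some fixed arrival times. ■

So Theorem 3(b) is optimal up to an additive constant, and Theorem 2 is optimal up to a constant factor when $m=2$. The same holds for any fixed $m>2$, since the list in (b) can be padded with further no-shows. Theorem 3(a) is optimal up to a constant factor as well, because with an empty list no deterministic algorithm beats $2m-1$ (Kalyanasundaram and Pruhs 1993; Khuller, Mitchell, and Vazirani 1994).

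## Related Work

The closest work is that of Bjorck et al. (2021), whose predictions have no false positives, and the lower bound of Azar, Panigrahi, and Touitou (2022) for predictions that have one. Yang and Yu (2026) also predict the set of workers. From an $\alpha$-competitive algorithm they obtain the ratio $O(\min\{\alpha,1+(\alpha+1)\eta/\mathrm{OPT}\})$, where $\eta$ is the matching distance between the predicted and true sets. A single no-show can make $\eta\ge\mathrm{OPT}$, and this bound is then $O(\alpha)$. Another line of work predicts the decisions of an optimal solution (Antoniadis et al. 2020; Shin and Vajanopath 2026; Ali 2026). Predicted times have been used in caching (Lykouris and Vassilvitskii 2018) and in dynamic data structures (Liu and Srinivas 2023).

Several of our tools are borrowed. Levels, and eviction by lower levels, are from Bansal et al. (2014). Preferring what is needed last is the rule of Belady (1966), and the harmonic count resembles the analysis of randomized marking (Fiat et al. 1991). Carving with exponential radii is from Bartal (1996), and its online use is from Indyk et al. (2010); see also Bartal, Fandina, and Umboh (2020). Planning for only part of the input appears in Matuschke, Schmidt-Kraepelin, and Verschae (2019) and in Azar, Panigrahi, and Touitou (2022). Our contributions are the error measure $k$, the prefix plans, and the ranking argument of Proposition 4, which together remove the dependence on $n$.

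## Conclusion

A single no-show can make a list of predicted workers useless, but a rough timetable restores a competitive ratio independent of the size of the instance. What matters is how many workers are off schedule at once. Our bounds are tight for exact timetables with random times, and for a fixed, known number of list errors with the unlisted workers in random order. In the fully adversarial setting a gap remains between $\Omega(\log k)$ and $O(\log^3k)$. We have not evaluated the algorithms on data.
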